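# Score-Aided Federated Learning With Non-Convex Losses: A Fixed Objective or Exponentially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many federated learning (FL) algorithms weight their clients by scores computed from the current losses and gradients, and measure progress by the norm of the score-weighted gradient. We determine the scores for which any algorithm can make this norm small efficiently. The clients have smooth, possibly non-convex losses on $\mathbb R^N$, with weight decay and bounded gradient dissimilarity. The scores are continuous functions of the losses and of the inner products of the gradients, and are smooth in the losses at zero gradient. The weighted gradient then always has a zero, and we prove a dichotomy. If the scores agree with the weights of one fixed objective at its stationary points, gradient descent reaches every accuracy with a number of queries independent of $N$. For every other score, there are dimension-independent problem constants and a dimension-independent accuracy at which the randomized query complexity is $e^{\Theta(N)}$, regardless of memory. We also identify the best worst-case guarantee that subexponential algorithms can give for any Lipschitz function of the clients' gradients at a Pareto-stationary point. As the accuracy tightens and the class of losses grows, it equals the guarantee of the best constant weights. As an application, the noiseless, regularized score of online-score-aided FL is tractable exactly when all participation scores are equal.

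## I. Introduction

In federated learning (FL) [1], a central server (CS) trains a model $w\in\mathbb R^N$ with the help of $U$ clients, each holding a private loss $f_u$. The classical goal is a stationary point of
$$\sum\nolimits_{u=1}^U\lambda_uf_u(w),\tag{1}$$
where the probability vector $\lambda$ is chosen before training.

When clients differ in their data, resources and availability, it is natural to let the weights react to what the clients report. Online-score-aided FL (OSAFL), proposed by Pervej, Choi and Molisch [2], does so through gradient similarities and participation frequencies. Its analysis measures progress by the gradient of the reweighted objective,
$$\Big\|\sum\nolimits_{u=1}^U\omega_u\nabla f_u(w)\Big\|,\tag{2}$$
where the weights $\omega_u$ are themselves computed at $w$.

A zero of (2) is a *self-consistent* model: it is stationary for the weights that it induces. We ask when such a model can be found. More generally, we ask what online weights can guarantee that constant weights cannot.

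### A. State-of-the-Art Score-Based Aggregation

Weights have been designed from local step counts [3], gradient angles [4] and loss values [5]. Hu, Ho and Yu [6] give a general alignment condition that suffices for convergence to Pareto stationarity.

On the negative side, Charles and Rush [7] show that federated averaging can follow a non-conservative field and circle forever. Boudou *et al.* [8] show that non-affine aggregation can destroy the monotonicity of convex gradients, which obstructs last-iterate convergence. These negative results concern particular iterations. They leave open whether momentum, slowly updated scores or an entirely different algorithm could reach the same target.

### B. State-of-the-Art Query Complexity

An $\epsilon$-stationary point of one smooth function costs $\Theta(\epsilon^{-2})$ gradient queries in high dimension [9]. An unspecified Pareto-stationary point of several functions also costs $O(\epsilon^{-2})$ queries [10]. Selection among the Pareto points of strongly convex losses is studied in [11].

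In contrast, general fixed-point problems require exponentially many queries [12], also for randomized algorithms [13]. Hard instances with constant Euclidean accuracy appear in [14]. In those constructions the adversary chooses the vector field freely. In (2) it chooses only $U$ scalar functions, possibly just two, and a prescribed rule turns their gradients into the field.

### C. Research Gaps and Our Contributions

To our knowledge, no earlier result classifies scores by the complexity of (2) over all algorithms. Our contributions, for the smooth non-convex losses of Section IV-A, are as follows.

- We prove that an algorithm with fewer than exponentially many queries can control only the weight vector of the stationary point that it finds. An adversary can prescribe the clients' gradients at that point, up to any fixed tolerance (Theorem 1). This gives the exact limiting minimax value of every Lipschitz criterion of those gradients, and constant weights attain it (Corollary 1).
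- We classify all continuous, rotation-invariant scores that are smooth in the losses at zero gradient. Two explicit conditions separate dimension-free complexity from complexity $e^{\Theta(N)}$ (Theorem 2).
- We apply the classification to the noiseless OSAFL score, to client-wise clipping and to loss-based scores.

Our proofs borrow the hidden path of [12], the random hidden directions of [9], the oscillating corrections of convex integration [15], and the small cycles of non-integrable preferences [16]. The new step is to realize a hidden path by client losses, for every score that fails the two conditions.

Section II gives the preliminaries, and Section III describes the benchmark algorithm. Section IV states the results, Section V discusses applications, and Section VI concludes. The proofs are in the supplementary materials.

## II. Score-Aided FL With Exact Queries: Preliminaries

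### A. Notation and Query Model

Let $U\ge2$, let $\Delta$ be the probability simplex in $\mathbb R^U$, and let $\mathbf 1$ be the all-ones vector. We write $f=(f_1,\dots,f_U)$ and $\nabla f=(\nabla f_1,\dots,\nabla f_U)$. For a tuple $g=(g_1,\dots,g_U)$ of vectors in $\mathbb R^N$, put
$$g_\lambda=\sum\nolimits_u\lambda_ug_u,\qquad \bar g=\frac1U\sum\nolimits_ug_u,\qquad \|g\|_{\max}=\max_u\|g_u\|.$$
For a vector $z$, the tuple $g-z$ has entries $g_u-z$.

A *query* at $w$ reveals all $U$ losses in an arbitrarily small neighborhood of $w$. It thus returns exact values, gradients and any higher derivatives that exist. An algorithm may be randomized and adaptive, with unlimited memory and computation between queries. This model can simulate quantization, partial participation and local steps, with each local step counted as a query.

### B. Problem Formulation

A *score rule* maps a loss vector $\ell\in\mathbb R^U$ and a tuple $g$ to weights $\omega(\ell,g)\in\Delta$. Its aggregate is
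$$A(\ell,g)=\sum\nolimits_u\omega_u(\ell,g)\,g_u .$$
A model $w$ is *$\epsilon$-consistent* if $\|A(f(w),\nabla f(w))\|\le\epsilon$. It is *$\epsilon$-Pareto-stationary* if $\|\sum_u\lambda_u\nabla f_u(w)\|\le\epsilon$ for some $\lambda\in\Delta$. The first property implies the second.

## III. Fixed-Objective FL Algorithm

Call a smooth function $\Phi:\mathbb R^U\to\mathbb R$ an *objective* if it is nondecreasing in each coordinate, $\langle\nabla\Phi,\mathbf 1\rangle>0$, and $\Phi(t\mathbf 1)=t$ for all $t$. Its weights are
$$\lambda^\Phi(\ell)=\nabla\Phi(\ell)\big/\langle\nabla\Phi(\ell),\mathbf 1\rangle\in\Delta.$$
The choice $\Phi(\ell)=\langle\lambda,\ell\rangle$ recovers (1). Our benchmark is ordinary gradient descent on $\Phi\circ f$.

**Algorithm 1 (Fixed-objective FL).** Start at $w^0=0$ with a step size $\eta$.

1. In round $t$, each client reports $f_u(w^t)$ and $\nabla f_u(w^t)$.
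2. The CS sets $w^{t+1}=w^t-\eta\sum_u\partial_u\Phi(f(w^t))\nabla f_u(w^t)$.
3. After the last round, the CS returns the iterate whose update was shortest.

## IV. Theoretical Analysis

### A. Assumptions

**Assumption 1 (Smooth losses with weight decay).** For some $\mu\in[1/B,B]$, each loss has the form $f_u(w)=\frac\mu2\|w\|^2+h_u(w)$. Here $|h_u|\le B$, $\|\nabla h_u\|\le B$, and $\nabla h_u$ is $B$-Lipschitz.

**Assumption 2 (Bounded gradient dissimilarity).** At every $w$, the tuple $g=\nabla f(w)$ satisfies $\|g-\bar g\|_{\max}\le\varpi$, where $\varpi>0$.

Let $\mathcal F_N(B,\varpi)$ be the class of losses on $\mathbb R^N$ that satisfy both assumptions. The tuples allowed at a stationary point of (1) form the set
$$V_\lambda=\{g:\ g_\lambda=0,\ \|g-\bar g\|_{\max}\le\varpi\}.$$

**Assumption 3 (Regular scores).** The rule $\omega$ is a continuous function of $\ell$ and of the Gram matrix $(\langle g_u,g_v\rangle)_{u,v}$, and is the same for all $N$. The map $\lambda(\ell):=\omega(\ell,0)$ is smooth.

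Assumption 3 is used only in Theorem 2. Below, $c>0$ is a universal constant.

### B. Query Complexity Analysis

We first record the standard guarantee of Algorithm 1.

**Lemma 1.** For every objective $\Phi$, Algorithm 1 with a suitable step size finds $w$ with $\|\sum_u\lambda^\Phi_u(f(w))\nabla f_u(w)\|\le\epsilon$ on $\mathcal F_N(B,\varpi)$ in $O(1+\epsilon^{-2})$ queries. The constant depends only on $B$, $U$ and $\Phi$.

Thus an algorithm can choose any $\lambda$ and approximately reach some tuple in $V_\lambda$. The next theorem shows that, in the worst case, it cannot influence which tuple it reaches.

**Theorem 1.** For all $U\ge2$, $\varpi>0$ and $r>0$, there are $B$, $\epsilon>0$ and $N_0$ with the following property. Let $N\ge N_0$, and prescribe a tuple $g^\lambda\in V_\lambda$ for each $\lambda\in\Delta$. For every randomized algorithm with at most $e^{cN}$ queries, there is an $f\in\mathcal F_N(B,\varpi)$ such that, with probability at least $1-e^{-cN}$, the output $\hat w$ either is not $\epsilon$-Pareto-stationary or satisfies
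$$\|\nabla f(\hat w)-g^\lambda\|_{\max}\le r\ \text{ for some }\lambda\in\Delta,\qquad \max_u|f_u(\hat w)|\le r.\tag{3}$$

No continuity of $\lambda\mapsto g^\lambda$ is required. We may therefore prescribe the worst tuple for each $\lambda$.

**Corollary 1.** Let $\varphi$ be any function of the gradient tuple that is $1$-Lipschitz for $\|\cdot\|_{\max}$, and put
$$\varphi^*=\min_{\lambda\in\Delta}\ \max_{g\in V_\lambda}\varphi(g).\tag{4}$$

(a) For all $B$ and $\epsilon$, constant weights find an $\epsilon$-Pareto-stationary point with $\varphi(\nabla f)\le\varphi^*+\epsilon$ in $O(1+\epsilon^{-2})$ queries.

(b) Let $r>0$, take $B,\epsilon,N_0$ from Theorem 1, and let $N\ge N_0$. Every algorithm with at most $e^{cN}$ queries has an instance in $\mathcal F_N(B,\varpi)$ on which it finds an $\epsilon$-Pareto-stationary point with $\varphi(\nabla f)<\varphi^*-r$ with probability at most $e^{-cN}$.

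**Remark 1.** The order of play in (4) is the content of the corollary. An online method sees the losses before settling on its weights, so it appears to move second. Unless it spends exponentially many queries, its worst-case guarantee is that of a player who moves first.

### C. Choice of Online Score

Fix $\varpi$, and consider two conditions on the rule. They do not depend on $N$ once $N\ge U$.

- **(C1)** $\omega(\ell,g)=\lambda(\ell)$ for every $\ell$ and every $g\in V_{\lambda(\ell)}$.
- **(C2)** $\langle D\lambda(\ell)e,e'\rangle=\langle D\lambda(\ell)e',e\rangle$ for every $\ell$ and all $e,e'\perp\lambda(\ell)$.

Condition (C1) says that the gradients do not affect the scores at a point that is stationary for $\lambda(\ell)$. Condition (C2) is the Frobenius integrability condition.

**Theorem 2.** Suppose that Assumption 3 holds. Every $f\in\mathcal F_N(B,\varpi)$ has a $0$-consistent point, and $e^{O(N)}$ queries find an $\epsilon$-consistent point for fixed $B$ and $\epsilon$. Moreover:

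(a) If (C1) and (C2) hold, then $\lambda=\lambda^\Phi$ for an objective $\Phi$. For all $B$ and $\epsilon$, Algorithm 1 finds an $\epsilon$-consistent point with a number of queries independent of $N$. This number is $O(1+\epsilon^{-2})$ if $\omega$ is locally Lipschitz in $(\ell,g)$.

(b) If (C1) or (C2) fails, there are $B$, $\epsilon>0$ and $N_0$ such that the following holds for all $N\ge N_0$. Every randomized algorithm with at most $e^{cN}$ queries has an instance in $\mathcal F_N(B,\varpi)$ on which it finds an $\epsilon$-consistent point with probability at most $e^{-cN}$.

**Remark 2.** A bounded loss cannot descend at a constant slope along an exponentially long path. We therefore place several sawtooth functions along the path, with their teeth in different places. A mixture of them can be stationary only at a tooth of one of its components. The weight vector determines which components are present, and at each tooth we install the prescribed gradients. All other stationary points lie at the far end of the path.

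## V. Applications and Discussions

### A. Similarity and Participation Scores

Take the OSAFL score [2], replace the client updates by exact gradients, and hold the local step counts and participation scores fixed. Its normalized weights are
$$\omega_u(g)\ \propto\ \pi_u\big(b_u+\cos(g_u,g_\pi)\big).\tag{5}$$
Here $\pi\in\Delta$ has positive entries, and $b_u>1$ is an increasing affine function of the participation score of client $u$. The cosine is undefined at zero, so we regularize it as
$$\cos(x,y)=\frac{\langle x,y\rangle}{\max(\|x\|,\nu)\max(\|y\|,\nu)},\qquad \nu>0 \text{ fixed}.$$

**Corollary 2.** Rule (5) falls under Theorem 2(a) if all $b_u$ are equal. Otherwise it falls under Theorem 2(b), already for two clients.

*Proof.* Here $\lambda_u\propto\pi_ub_u$ is constant, so (C2) holds. If the $b_u$ are equal, then $\lambda=\pi$ and all cosines vanish on $V_\lambda$. This gives (C1).

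Otherwise $\lambda\ne\pi$, so some $g\in V_\lambda$ has $g_\pi\ne0$. If $\omega(g)=\lambda$, the cosines are proportional to the $b_u$, so the numbers $\langle g_u,g_\pi\rangle$ share one sign. Their $\lambda$-average is zero, so they all vanish. Then their $\pi$-average $\|g_\pi\|^2$ vanishes too, a contradiction. ∎

This does not contradict the convergence bound of [2], whose drift term also absorbs the changes of the scores between rounds.

### B. Clipping and Loss-Based Scores

Client-wise clipping at level $C>0$ has $\omega_u\propto\min(1,C/\|g_u\|)$, and $\lambda$ is uniform. Condition (C1) holds if $U=2$ or $C\ge\varpi$. If $U\ge3$ and $C<\varpi$, it fails at the tuple with $g_1=\varpi e$ and $g_u=-\varpi e/(U-1)$ for $u>1$, where $e$ is a unit vector. Hence, for $U\ge3$, the complexity of finding a zero of the clipped average changes exactly at $C=\varpi$.

Scores that use only losses always satisfy (C1). The rule $\omega_u\propto e^{\ell_u}$ is tractable, with $\Phi(\ell)=\log(\frac1U\sum_ue^{\ell_u})$. The rule $\omega_u\propto e^{\ell_u-\ell_{u+1}}$ on a ring of three clients is exponentially hard. Indeed, at $\ell=0$ with $e=(1,-1,0)$ and $e'=(0,1,-1)$, the two sides of (C2) are $0$ and $-1$.

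### C. Scope of the Results

The hard losses are static, so the lower bounds also apply to any model of continual data arrival that includes static losses. They are worst-case bounds, and $B$ and $1/\epsilon$ may be large. They count queries, and do not bound communication when local computation is free.

Non-convexity is essential. If the losses are uniformly strongly convex, the minimizer of (1) is Lipschitz in $\lambda$. A grid search over $\Delta$ then finds an approximately consistent model at a cost independent of $N$.

## VI. Conclusions

For regular scores and smooth non-convex losses, self-consistency is either reached by descending one fixed objective or costs exponentially many queries in the worst case. Two conditions on the score decide which case applies. The same construction shows that constant weights attain the limiting minimax value of every Lipschitz criterion of the gradients at a stationary point. Guarantees beyond these limits must therefore use further structure in the losses.

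## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] F. Pervej, M. Choi, and A. F. Molisch, "Online-score-aided federated learning for resource-constrained wireless clients with continual data arrival," arXiv:2408.05886.

[3] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *Proc. NeurIPS*, 2020.

[4] H. Wu and P. Wang, "Fast-convergent federated learning with adaptive weighting," *IEEE Trans. Cogn. Commun. Netw.*, 2021.

[5] T. Li, M. Sanjabi, A. Beirami, and V. Smith, "Fair resource allocation in federated learning," in *Proc. ICLR*, 2020.

[6] Z. Hu, K. Ho, and Y. Yu, "A unified framework for gradient aggregation in multi-objective optimization," arXiv:2605.30452.

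[7] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," arXiv:2109.03973.

[8] T. Boudou, B. Le Bars, N. Gupta, and A. Bellet, "Dangerous liaisons of convex learning and non-affine aggregation," arXiv:2606.28123.

[9] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[10] J. Fliege, A. I. F. Vaz, and L. N. Vicente, "Complexity of gradient descent for multiobjective optimization," *Optim. Methods Softw.*, 2019.

[11] A. Roy, G. So, and Y.-A. Ma, "Optimization on Pareto sets: On a theory of multi-objective optimization," arXiv:2308.02145.

[12] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, 1989.

[13] Y. Babichenko, "Query complexity of approximate Nash equilibria," *J. ACM*, 2016.

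[14] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," in *Proc. FOCS*, 2016.

[15] M. Gromov, *Partial Differential Relations*. Springer, 1986.

[16] L. Hurwicz and M. K. Richter, "Ville axioms and consumer theory," *Econometrica*, 1979.

[17] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

[18] J. M. Lee, *Introduction to Smooth Manifolds*, 2nd ed. Springer, 2013.

# Supplementary Materials

## Appendix A. Proof of Lemma 1

Let $F=\Phi\circ f$. Monotonicity and $\Phi(t\mathbf 1)=t$ give $\min_uf_u\le F\le\max_uf_u$. Hence $F(0)\le B$ and $F(w)\ge\|w\|^2/(2B)-B$, so the set $\{F\le B\}$ lies in the ball of radius $2B$.

On the ball of radius $2B+1$, the gradient $\nabla F$ is bounded by $L$ and is $L$-Lipschitz, for some $L=L(B,U,\Phi)$. With $\eta=1/L$, each step has length at most $1$ and lowers $F$ by at least $\|\nabla F\|^2/(2L)$. After $n$ steps, some iterate therefore has $\|\nabla F\|^2\le4BL/n$. Finally, $\langle\nabla\Phi,\mathbf 1\rangle$ has a positive lower bound on the relevant loss vectors, which lie in a compact set independent of $N$. ∎

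## Appendix B. The Hidden Track

Both lower bounds use the following lemma.

**Lemma 2.** There are universal constants $c_0,C_0,d_0>0$ such that for each $d\ge d_0$ there is a random *track* $(G,m,O,\psi,\mathcal E)$ on $\mathbb R^d$ with these properties.

**(T1)** The set $O$ is open and lies in $\{\|y\|<3\}$. The function $m:\mathbb R^d\to[0,1]$ has compact support in $O$, and $G(y)=\|y\|^2/2$ for $\|y\|\ge3$. The functions $G-\|y\|^2/2$ and $m$, their gradients, and the Lipschitz constants of their gradients are bounded by $C_0$. The function $\psi:O\to\mathbb R$ is smooth, with first and second derivatives bounded by $C_0$.

**(T2)** If $y$ is outside the set $\mathcal E$ and $\|\nabla G(y)\|<c_0$, then $m(y)=1$ and there is a vector $\tau$ with
$$\|\tau\|\le C_0,\qquad\langle\nabla\psi(y),\tau\rangle=1,\qquad\langle\nabla G(y),\tau\rangle\ge0.$$

**(T3)** Let a query at $y$ reveal $G,m,O,\psi$ in an arbitrarily small neighborhood of $y$. An algorithm with at most $e^{c_0d}$ queries outputs a point of $\mathcal E$ with probability at most $e^{-c_0d}$.

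*Proof.* Put $q=\lfloor e^{c_0d}\rfloor$ and $T=3q+3$, where $c_0$ is fixed at the end. Draw independent uniform unit vectors $v_1,\dots,v_T$ in $\mathbb R^{d-1}\subset\mathbb R^d$. The track is built conditionally on the event
$$|\langle v_i,v_k\rangle|\le1/10\quad\text{for all }i\ne k.\tag{6}$$

**Step 1: the curve.** Fix a smooth function $b:\mathbb R\to[0,1/6]$ that is positive exactly on $(0,3)$ and has $b'>0$ on $(0,1]$. Fix a smooth nondecreasing function $R$ with $R(s)=s$ for $s\le1$ and $R(s)=2$ for $s\ge3$. For $s\in[-1,T+1]$, define
$$z(s)=\sum_{i=1}^Tb(s-i)v_i,\qquad
\gamma(s)=\begin{cases}(0,s),&s\le1,\\ \big(z(s),\sqrt{R(s)^2-\|z(s)\|^2}\big),&s\ge1.\end{cases}$$
At most three terms of $z(s)$ are nonzero, so $\|z\|\le1/2$. Also $z=0$ for $s\le1$. Hence $\gamma$ is smooth, and its first three derivatives have universal bounds. Moreover, $\gamma(0)=0$ and $\|\gamma(s)\|=R(s)$ for $s\ge0$.

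We claim that, for universal $c_1,c_2>0$,
$$\|\gamma(s)-\gamma(s')\|\ge c_1\min(|s-s'|,1),\qquad\|z(s)\|\ge c_2\ \text{ for }s\ge3.\tag{7}$$
Consider the fixed curve $s\mapsto\big(R(s),(b(s-i))_{i\ge1}\big)$ in $\ell^2$. It is an injective immersion. For $s\le1$ this follows from $R(s)=s$. For $s>1$ it follows from the last nonzero coordinate, for which $s-i\in(0,1]$.

For $s\ge3$, a unit shift of $s$ acts isometrically on this curve, and the coefficient sequence has norm bounded below. Parameters at distance at least $4$ have coefficient sequences with disjoint supports. By compactness, the fixed curve satisfies the analogue of (7).

By (6), the Gram matrix of any six of the $v_i$ is at least $I/2$. Also $|R(s)-R(s')|\le2\|\gamma(s)-\gamma(s')\|$. These two facts transfer the bounds to $\gamma$ and $z$, which proves (7). In particular, $\|\gamma'\|\ge c_1$.

**Step 2: coordinates near the curve.** Let $D(y)$ be the distance from $y$ to $\gamma([0,T])$. Let $\rho$ be a small universal constant with $16\rho\le\min(1,c_2)$.

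Suppose that $D(y)<8\rho$. By (7), all parameters $s$ with $\|y-\gamma(s)\|<8\rho$ lie in an interval of length $16\rho/c_1$ that meets $[0,T]$. For small $\rho$, we have $|\langle y-\gamma,\gamma''\rangle|\le\|\gamma'\|^2/2$ on this interval, so $\|y-\gamma(s)\|^2$ is strictly convex there.

Thus there is a unique nearest parameter $s(y)\in(-1,T+1)$. It satisfies $y-\gamma\perp\gamma'$, and the implicit function theorem gives
$$\nabla s=\frac{\gamma'}{\|\gamma'\|^2-\langle y-\gamma,\gamma''\rangle}.$$
Hence $s$ has universally bounded first and second derivatives, and $\langle\nabla s,\gamma'\rangle\in[2/3,2]$.

The nearest point of $\gamma([0,T])$ is $\gamma(\bar s)$, where $\bar s$ is $s(y)$ clipped to $[0,T]$. Therefore $\nabla(D^2)=2(y-\gamma(\bar s))$ is locally Lipschitz with a universal constant.

**Step 3: the functions.** Let $\kappa$ be smooth, equal to $1$ on $[0,\rho]$ and to $0$ on $[6\rho,\infty)$, with $\kappa'<0$ in between. For a large universal constant $a$, put
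$$G(y)=\kappa(D)(D^2-a)+(1-\kappa(D))\|y\|^2/2.$$
Let $m$ be a smooth $[0,1]$-valued function of $D$ that equals $1$ on $[0,\rho]\cup[5\rho,6\rho]$ and $0$ on $[2\rho,4\rho]\cup[7\rho,\infty)$. Put $O=\{D<8\rho,\ D\ne3\rho\}$. Set $\psi=-s$ where $D<3\rho$, and $\psi=s$ on the rest of $O$. Let $\mathcal E$ be the set of points within distance $8\rho$ of $\gamma([T,T+1])$. Step 2 gives (T1).

To prove (T2), take $c_0\le\rho$ and $y\notin\mathcal E$. If $D\ge6\rho$, then $\|\nabla G\|=\|y\|\ge D>\rho$. If $\rho\le D<6\rho$, then $\|\nabla D\|=1$ and
$$\langle\nabla G,\nabla D\rangle\ge2\kappa D+(a-1)|\kappa'|+(1-\kappa)\langle y,\nabla D\rangle.\tag{8}$$
The right side is at least $\rho$ in two cases.

- *Case $D\le5\rho$.* The last term is at least $-3(1-\kappa)$. Near $D=\rho$ we have $2\kappa D-3(1-\kappa)\ge\rho$. On the rest of $[\rho,5\rho]$, $|\kappa'|$ is bounded below, so a large $a$ suffices.
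- *Case $s(y)<0$.* Here $D=\|y\|$, so $\langle y,\nabla D\rangle=D$.

Consequently, $\|\nabla G(y)\|<c_0$ leaves two possibilities: either $D<\rho$, or $5\rho<D<6\rho$ and $s\ge0$. In both, $m=1$ and $s<T$.

If $D<\rho$, then $\langle\nabla G,\gamma'\rangle$ equals $0$ for $s\ge0$ and $2s$ for $s<0$. We take $\tau=-\gamma'/\langle\nabla s,\gamma'\rangle$.

In the other case, $\nabla D\perp\gamma'$ and $\langle y,\gamma'\rangle=\langle\gamma,\gamma'\rangle$. Hence $\langle\nabla G,\gamma'\rangle=(1-\kappa)RR'\ge0$, and we take $\tau=\gamma'/\langle\nabla s,\gamma'\rangle$. This proves (T2).

**Step 4: hiding the end.** If $\|y-\gamma(s)\|\le8\rho$ for some $s\ge3$, then $\|y\|\le3$ and $\langle y,z(s)\rangle\ge c_2^2/2$. The coefficients of $z(s)$ sum to at most $1/2$, so
$$\langle y,v_i\rangle\ge c_2^2\quad\text{for some }i>s-3.\tag{9}$$

Fix the algorithm's random bits, and treat its output as query number $q+1$. Without conditioning on (6), define a simulated run. Its $k$-th query is answered using only $\gamma|_{[-1,3k]}$, and arbitrarily if that answer is undefined. The $k$-th query point $y^k$ then depends only on $v_1,\dots,v_{3k-3}$.

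Call $y^k$ *lucky* if $\|y^k\|\le3$ and $\langle y^k,v_i\rangle\ge c_2^2$ for some $i>3k-3$. A uniform unit vector $v\in\mathbb R^n$ satisfies $\Pr(\langle e,v\rangle\ge t)\le e^{-nt^2/2}$ for each unit vector $e$ and each $t\ge0$ [17]. Therefore
$$\Pr(\text{some query is lucky})\le T^2e^{-(d-1)c_2^4/18},\qquad\Pr(\text{(6) fails})\le T^2e^{-(d-1)/200}.$$
For small $c_0$ and large $d$, both probabilities are at most $e^{-c_0d}/2$.

Suppose that (6) holds and no query is lucky. By (9), $y^k$ is farther than $8\rho$ from $\gamma([3k,T+1])$. Every simulated answer is then the true answer, so the simulated and true runs coincide. The case $k=q+1$ shows that the output lies outside $\mathcal E$. Conditioning on (6) and averaging over the random bits gives (T3). ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

By scaling the losses and $r$, we may assume that $\varpi=1$. Put $r_1=\min(r,1)/(11\sqrt U)$, and let $\lambda^1,\dots,\lambda^J$ be a Euclidean $r_1$-net of $\Delta$.

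Put $n=(J+1)U$ and $d=N-n$. Choose $N_0$ so that $d\ge\max(d_0,N/2)$, and take $c=c_0/2$. All constants below depend only on $U$ and $r$.

**Step 1: sawtooth functions.** Choose disjoint closed intervals $I_1,\dots,I_J\subset(0,1)$ of positive length. Choose smooth $1$-periodic functions $\beta_j$ with $\beta_j'=1$ outside $I_j+\mathbb Z$. Choose smooth $1$-periodic functions $\vartheta_j$ with values in $[0,1]$ and disjoint supports, such that $\vartheta_j=1$ on $I_j$.

On a track in $\mathbb R^d$, define
$$H_j=G+\eta\,m\,\beta_j(\psi),\qquad\theta_j=m\,\vartheta_j(\psi),$$
where products with $m$ are zero outside $O$. Take $\eta>0$ so small that $\|\nabla H_j-\nabla G\|\le c_0/2$, and put $c_3=\min(c_0/2,\eta/C_0)$. For every probability vector $\chi\in\mathbb R^J$ and every $y\notin\mathcal E$,
$$\Big\|\sum\nolimits_j\chi_j\nabla H_j(y)\Big\|<c_3\ \Longrightarrow\ \theta_j(y)=1\text{ for some }j\text{ with }\chi_j>0.\tag{10}$$
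Indeed, the hypothesis gives $\|\nabla G(y)\|<c_0$. By (T2), $m$ attains its maximum at $y$, so $\nabla m(y)=0$. Pairing with $\tau$ gives
$$\eta>\Big\langle\sum\nolimits_j\chi_j\nabla H_j,\tau\Big\rangle\ge\eta\sum\nolimits_j\chi_j\beta_j'(\psi).$$
Hence $\psi(y)\in I_j+\mathbb Z$ for some $j$ with $\chi_j>0$, which proves (10).

**Step 2: installing the prescribed gradients.** Let $p^j=g^{\lambda^j}-\overline{g^{\lambda^j}}$ be the centered tuples. Then $\|p^j\|_{\max}\le1$ and $g^{\lambda^j}_u=p^j_u-p^j_{\lambda^j}$.

Choose orthonormal coordinates $w=(x,y)\in\mathbb R^n\times\mathbb R^d$ in which every $p^j_u$ lies in the span of $e_{U+1},\dots,e_n$. Put $a_u=e_u-\frac1U\sum_{v\le U}e_v$. Then $\|a_u\|\le1$ and $\|a_\lambda-a_{\lambda'}\|=\|\lambda-\lambda'\|$ for $\lambda,\lambda'\in\Delta$.

Let $P_j$ be the linear map of $\mathbb R^n$ that sends $e_u$ to $p^j_u$ for $u\le U$, and sends the other basis vectors to zero. Then $P_ja_u=p^j_u$, $\|P_j\|\le\sqrt U$, and $P_jP_k=0$. For a large constant $\Lambda$, put
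$$M(y)=r_1I+(1-2r_1)\sum\nolimits_j\theta_j(y/\Lambda)P_j.$$
The second term has square zero, and $\sum_j\theta_j\le1$. Therefore
$$\|M^{-1}\|\le K:=r_1^{-1}+\sqrt U\,r_1^{-2},\qquad\|Ma_u\|\le1-r_1.\tag{11}$$

**Step 3: the losses.** Let $S$ be a smooth function with $0\le S'\le1$, with $S(t)=t$ for $t\le5K$, and constant for $t\ge6K$. Put $\sigma(x)=S(\|x\|)x/\|x\|$, so that $\|\sigma\|\le6K$ and $\|D\sigma\|\le1$. Let $Q$ be smooth and nondecreasing, with $Q=0$ on $[0,4K]$ and $Q(t)=t^2/2$ for $t\ge5K$.

Let $\Sigma=\{-a_\lambda:\lambda\in\Delta\}$. The $J$ open sets
$$\{\xi:\|\xi+a_{\lambda^j}\|<3r_1\}\cup\{\xi:\operatorname{dist}(\xi,\Sigma)>r_1\}$$
cover $\mathbb R^n$. Let $(\chi_j)$ be a smooth partition of unity subordinate to them. For a small $\delta>0$, put $\mu=\delta/\Lambda^2$ and define
$$\xi=M(y)^{\top}\sigma(x),\qquad H(y,\xi)=\delta\sum\nolimits_j\chi_j(\xi)H_j(y/\Lambda),$$
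$$f_u(x,y)=\langle a_u,\xi\rangle+\tfrac12\|\xi\|^2+H(y,\xi)+\mu Q(\|x\|).\tag{12}$$

The vector $\xi$ ranges over a bounded set. The $H_j$ differ from one another by bounded functions, and $\sum_j\nabla\chi_j=0$. We may thus choose $\delta$, and then $\Lambda$, so that
$$\|\nabla_\xi H\|\le r_1/2,\qquad\|D_y\xi\|\le r_1.\tag{13}$$

By (T1), $f_u-\mu\|w\|^2/2$ is bounded and has a bounded Lipschitz gradient, with constants independent of $N$. This gives Assumption 1.

The difference between $f_u$ and the average loss is $\langle a_u,\xi\rangle$. By (11) and (13), its $x$-gradient has norm at most $1-r_1$ and its $y$-gradient has norm at most $r_1$. This gives Assumption 2.

**Step 4: the stationary points.** Choose $\epsilon>0$ with
$$\epsilon<\min(1/K,\mu),\qquad K\epsilon\le r_1/2,\qquad(1+K)\epsilon\Lambda/\delta<c_3.$$
Let $g=\nabla f(x,y)$. Suppose that $\|g_\lambda\|\le\epsilon$ for some $\lambda\in\Delta$, and that $y/\Lambda\notin\mathcal E$.

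First, we show that $\|x\|<4K$. Otherwise $\|\xi\|\ge4$ by (11). The derivative of every $f_u$ in the direction $x/\|x\|$ is then
$$\frac{S'}{S}\langle a_u+\xi+\nabla_\xi H,\xi\rangle+\mu Q'\ \ge\ \frac{8S'}{S}+\mu Q'\ \ge\ \min(1/K,\mu),$$
which contradicts $\|g_\lambda\|\le\epsilon$.

Thus $\sigma(x)=x$ and $Q=0$ near the point. Put $\zeta=a_\lambda+\xi+\nabla_\xi H$. The two blocks of $g_\lambda$ are
$$M\zeta\qquad\text{and}\qquad(D_y\xi)^\top\zeta+\frac\delta\Lambda\sum\nolimits_j\chi_j(\xi)\nabla H_j(y/\Lambda).$$
The first block gives $\|\zeta\|\le K\epsilon$, so $\|\xi+a_\lambda\|\le r_1$. The second block then gives the hypothesis of (10) at $y/\Lambda$.

Hence some $j$ has $\theta_j(y/\Lambda)=1$ and $\chi_j(\xi)>0$. Since $\operatorname{dist}(\xi,\Sigma)\le r_1$, the support condition on $\chi_j$ gives $\|\lambda-\lambda^j\|\le4r_1$.

At $y/\Lambda$, each $\theta_k$ equals $0$ or $1$. These are its extreme values, so its gradient vanishes there, and $D_y\xi=0$. It follows that
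$$g_u-g_\lambda=M(a_u-a_\lambda)=r_1(a_u-a_\lambda)+(1-2r_1)(p^j_u-p^j_\lambda).$$
Comparing with $g^{\lambda^j}_u=p^j_u-p^j_{\lambda^j}$, we obtain
$$\|g-g^{\lambda^j}\|_{\max}\le\epsilon+6r_1+4\sqrt U\,r_1\le r.$$

At this point $\|x\|<4K$ and $\|y\|<3\Lambda$, so the losses are bounded by a constant. Replace $f(w)$ by $f(kw)/k$ for a large constant $k$. This preserves the gradient tuples, changes only $B$, and makes these loss values at most $r$ in absolute value. Thus (3) holds at every $\epsilon$-Pareto-stationary point whose track coordinate lies outside $\mathcal E$.

**Step 5: the query bound.** One query to the track answers one query to $f$. By (T3), the track coordinate of the output lies in $\mathcal E$ with probability at most $e^{-cN}$, on average over tracks. Some fixed track therefore satisfies the same bound. This proves Theorem 1. ∎

*Proof of Corollary 1.* The set $V_\lambda$ consists of the tuples $p-p_\lambda$ with $\bar p=0$ and $\|p\|_{\max}\le\varpi$. So the inner maximum in (4) is attained and is continuous in $\lambda$, and the minimum is attained too.

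For (a), apply Lemma 1 with a minimizing $\lambda$. The resulting tuple $g$ is within $\epsilon$ of $g-g_\lambda\in V_\lambda$.

For (b), let $g^\lambda$ maximize $\varphi$ on $V_\lambda$. Then $\varphi(g^\lambda)\ge\varphi^*$ for every $\lambda$, and Theorem 1 applies. ∎

## Appendix D. Proof of Theorem 2

On bounded sets of $(\ell,g)$, Assumption 3 makes $\omega$ and $A$ uniformly continuous, with moduli independent of $N$. We use this throughout.

### A. Existence and Exhaustive Search

The map $w\mapsto-\mu^{-1}\sum_u\omega_u(f(w),\nabla f(w))\nabla h_u(w)$ is continuous and sends the ball of radius $B^2$ into itself. By Brouwer's theorem it has a fixed point, and this point is $0$-consistent.

By uniform continuity, a net of this ball with a mesh independent of $N$ contains an $\epsilon$-consistent point. Such a net can be chosen with $e^{O(N)}$ points, and we query all of them.

### B. Both Conditions Hold

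The Frobenius theorem [18] states that a smooth hyperplane field is tangent to a foliation if the exterior derivative of its defining one-form vanishes on the hyperplanes. For the field $\lambda(\ell)^\perp$, this is (C2).

Since $\langle\lambda,\mathbf 1\rangle=1$ and $\|\lambda\|\le1$, the leaves are locally graphs over $\mathbf 1^\perp$ with uniformly bounded slopes. Every smooth path in $\mathbf 1^\perp$ therefore lifts to each leaf. As $\mathbf 1^\perp$ is simply connected, each leaf is a graph over all of it.

Define $\Phi(\ell)=t$, where $t\mathbf 1$ lies on the leaf through $\ell$. This value is obtained by integrating a smooth scalar differential equation along a segment. Hence $\Phi$ is smooth and $\langle\nabla\Phi,\mathbf 1\rangle>0$. Its level sets are the leaves, so $\nabla\Phi$ is a positive multiple of $\lambda$. Thus $\Phi$ is an objective with $\lambda^\Phi=\lambda$.

Apply Lemma 1 with accuracy $\epsilon'$. Let $\ell$ and $g$ be the losses and gradients at the output, which are bounded independently of $N$, and write $\lambda=\lambda(\ell)$. Then $\|g_\lambda\|\le\epsilon'$ and $g-g_\lambda\in V_\lambda$. By (C1), $A(\ell,g-g_\lambda)=0$.

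Uniform continuity gives $\|A(\ell,g)\|\le\epsilon$ for some $\epsilon'$ independent of $N$. If $\omega$ is locally Lipschitz, $\epsilon'$ can be taken proportional to $\epsilon$. The constant is independent of $N$, because two tuples span at most $2U$ dimensions. This proves (a).

### C. Condition (C1) Fails

Suppose that (C1) fails at $\ell_0$, and let $N\ge U$. We claim that $A(\ell_0,\cdot)$ does not vanish identically on any $V_\lambda$.

Suppose that it did. Tuples of rank $U-1$ are dense in $V_\lambda$, and their only linear relations are the multiples of $\lambda$. Hence $\omega(\ell_0,g)=\lambda$ on these tuples, and by continuity on all of $V_\lambda$. Taking $g=0$ gives $\lambda=\lambda(\ell_0)$. Then (C1) holds at $\ell_0$, a contradiction.

The function $\lambda\mapsto\max_{g\in V_\lambda}\|A(\ell_0,g)\|$ is continuous and does not depend on $N\ge U$. By the claim and compactness, it has a positive minimum $2\epsilon_1$. Let $g^\lambda$ attain each maximum. Choose $r$ so that $\|A(\ell,g)\|>\epsilon_1$ whenever $\max_u|\ell_u-\ell_{0,u}|\le r$ and $\|g-g^\lambda\|_{\max}\le r$ for some $\lambda$.

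Apply Theorem 1, and add $\ell_0$ to the losses, which only changes $B$. A $\min(\epsilon,\epsilon_1)$-consistent point of the shifted losses is $\epsilon$-Pareto-stationary and violates (3). It is therefore found with probability at most $e^{-cN}$.

### D. Condition (C2) Fails

**Step 1: small ascending loops.** Suppose that (C2) fails at $\ell_0$ for $e,e'\perp\lambda(\ell_0)$. Put
$$\ell_t=\ell_0+t\mathbf 1,\qquad e_t=e-\langle\lambda(\ell_t),e\rangle\mathbf 1,\qquad e'_t=e'-\langle\lambda(\ell_t),e'\rangle\mathbf 1.$$
Both $e_t$ and $e'_t$ are orthogonal to $\lambda(\ell_t)$. Define
$$\Omega_t=\langle D\lambda(\ell_t)e_t,e'_t\rangle-\langle D\lambda(\ell_t)e'_t,e_t\rangle.$$
After exchanging $e$ and $e'$ if necessary, $\Omega_0>0$. Hence $\Omega_t\ge\Omega_0/2$ on some interval $|t|\le t_0$.

Let $\zeta(s,t)=e_t\cos s+e'_t\sin s$ and $k(s,t)=\langle D\lambda(\ell_t)\zeta,\partial_s\zeta\rangle$. The mean of $k$ over a period in $s$ is $\Omega_t/2$. So the function
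$$\nu(s,t)=\int_0^s\big(\Omega_t/2-k(s',t)\big)\,ds'$$
is smooth and periodic in $s$. Put $p=\eta\zeta+\eta^2\nu\mathbf 1$. Taylor's formula gives, uniformly in $s$ and in $|t|\le t_0$,
$$\langle\lambda(\ell_t+p),\partial_sp\rangle=\eta^2(k+\partial_s\nu)+O(\eta^3)\ge\eta^2\Omega_0/8\tag{14}$$
for all small $\eta>0$. Also, $p$ and its first two derivatives are $O(\eta)$.

**Step 2: the losses.** Take a track with $d=N$. Choose $\mu>0$ so that $|\mu G|\le t_0/2$ on $O$, and define
$$\tilde f(y)=\ell_0+\mu G(y)\mathbf 1+m(y)\,p\big(\psi(y),\mu G(y)\big).$$
Let $v(y)=\sum_u\lambda_u(\tilde f(y))\nabla\tilde f_u(y)$. Take $\eta$ so small that (14) holds, $\|\partial_tp\|\le1$, and $\|v-\mu\nabla G\|\le\mu c_0/2$.

Suppose that $y\notin\mathcal E$ and $\|v(y)\|<\mu c_0/2$. Then (T2) applies, so $m(y)=1$ and $\nabla m(y)=0$. By (14),
$$\langle v,\tau\rangle=\mu\langle\nabla G,\tau\rangle\big(1+\langle\lambda(\tilde f),\partial_tp\rangle\big)+\langle\lambda(\tilde f),\partial_sp\rangle\ge\eta^2\Omega_0/8.$$
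Therefore, at every point outside $\mathcal E$,
$$\|v\|\ge c_4:=\min\big(\mu c_0/2,\ \eta^2\Omega_0/(8C_0)\big).\tag{15}$$

**Step 3: removing the dependence on the gradients.** Put $f(w)=\tilde f(w/\Lambda)$. On the ball $\|w\|\le3\Lambda$, the losses lie in a fixed compact set and $\|\nabla f\|_{\max}\le C_1/\Lambda$. Neither this set nor $C_1$ depends on $N$ or $\Lambda$.

Choose $\Lambda$ so large that $2C_1/\Lambda\le\varpi$ and, on this ball,
$$\|\omega(f,\nabla f)-\lambda(f)\|_1\le c_4/(2C_1).$$
Outside the ball, all clients have the same gradient, so the weights do not affect $A$.

Thus $f\in\mathcal F_N(B,\varpi)$ for some $B$ independent of $N$. By (15),
$$\|A(f(w),\nabla f(w))\|\ge c_4/(2\Lambda)\quad\text{whenever }w/\Lambda\notin\mathcal E.$$
Take $\epsilon=c_4/(4\Lambda)$. One query to the track answers one query to $f$, so (T3) and averaging over tracks complete the proof of (b). ∎
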